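\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{The price of privacy for heterogeneous thermal loads under stochastic renewable sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider thermal inertial loads that share an intermittent wind source, with a quadratic penalty on their total non-renewable power, in the constant-rate model of Sharma, Xie and Kumar. The loads may differ arbitrarily in heating rate, cooling rate and comfort range. Their comfort settings change at random, independently of the wind but with arbitrary dependence on one another, and each user's strictest setting is in force with probability at least $\alpha$. In the first part, we give an explicit feedback policy under which a load transmits nothing and knows nothing about the other loads. For two-state Markov wind, its long-run average cost is at most $C\alpha^{-2}$ times that of the best centralized policy. The constant $C$ is large but absolute: it depends neither on the number of loads nor on any load or wind parameter. The bound extends to exponential windless spells separated by general i.i.d.\ windy spells, with a constant that depends on two statistics of the wind.

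In the second part, we show that the order $\alpha^{-2}$ cannot be improved by any communication-free policy that does not know how the users' comfort changes are correlated. For two-state wind, this determines the worst-case price of privacy up to absolute constants. We also show that when wind and demand balance on average, threshold policies, however they are staggered, lose a factor that grows at least linearly with the thermal storage.
\end{abstract}

\section{Introduction}
Wind power arrives when the weather allows, and not when it is needed. Air conditioners and other thermal inertial loads can bridge part of this mismatch, since they can be cooled while the wind blows and left to warm up afterwards \cite{CH,meyn}. When a calm lasts too long they must turn to non-renewable power. Because they all see the same wind, they tend to do so together.

Sharma, Xie and Kumar \cite{SXK} formulated this as a stochastic control problem, with Markov wind, random changes of the comfort range, and a quadratic cost on the total non-renewable power. They pointed out two obstacles to centralized control: its Hamilton--Jacobi--Bellman equation has one dimension per load, and it exposes the temperature of every home to the aggregator. They therefore proposed an architecture in which the aggregator broadcasts the wind and receives nothing. Within this architecture they optimized a family of staggered threshold policies, for identical loads with a common comfort setting. For non-identical loads they gave numerical and heuristic methods.

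This leaves open how much the architecture loses against a controller that knows everything. Such a controller has real advantages. It can pre-cool one group of homes because it expects a different group to need power later. It also knows whether the users tend to change their settings together. A load acting alone has neither piece of information.

We determine the worst-case loss up to constant factors. Suppose that the wind is a two-state Markov chain, that the comfort settings are independent of the wind, and that each user's strictest setting is in force with probability at least $\alpha$. Let each load ramp up its non-renewable power as it approaches its strictest limit, according to the formula (\ref{ramp}) below. Then the cost is $O(\alpha^{-2})$ times the centralized optimum, uniformly over all populations. No private policy that is ignorant of the correlation between users achieves a better order. Threshold policies admit no bound of this kind, even for identical loads. Our numerical constants are far from sharp, and the results should be read as statements about orders of magnitude.

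Several earlier lines of work compare local and central control. Halder et al.\ \cite{halder} keep the states of thermal loads private, but use feedback from their aggregate consumption. Seguret et al.\ \cite{seguret} obtain an additive $O(1/N)$ gap for $N$ agents with convex costs and independent noises, using a price computed from the responses of the population. Bayraktar and Kara \cite{BK} obtain an additive $O(N^{-1/2})$ gap for symmetric agents with a common hidden state over a finite horizon. Jeon, Tong and Zhao \cite{jeon} prove that a pricing rule is asymptotically optimal for large communities in light traffic. Our bound is multiplicative, holds for every $N$ under common noise, and requires no description of the population.

Closest in spirit are constant-factor guarantees for local rules, such as that of Cogill and Lall for the stochastic $k$-server problem \cite{CL}, and especially those in deadline scheduling. Serving each job at its own average rate is within a factor $8$ of optimal for quadratic cost \cite{YDS}, also under individual rate limits \cite{win}. Among distributed rules it has the least variance under Poisson arrivals \cite{NFW}. These scheduling rules use known deadlines. For a thermal load, the deadline for a unit of cooling depends on the future wind and may never come, in which case pre-cooling is wasted.

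Our proof bounds the centralized cost from below by means of a price process, as in Lagrangian decomposition \cite{seguret}. The main step is to construct one price that works for loads of all time scales at once. We build it from maximal functions, adapting a duality device from harmonic analysis \cite{FS}. We also use the monotone coupling of loads that underlies \cite{SXK}. For a single buffer with convex cost, the benefit of gradual rate control and the associated inverse-square law are known \cite{BG,AHS}.

Section II gives the model, the policy and the three theorems. Section III proves the upper bound. Section IV proves the lower bounds for private policies and for threshold policies.

\section{Wind model, load dynamics and the price of privacy}

\subsection{Wind model}
The wind strength $W(t)\in[0,1]$ alternates between \emph{calm spells}, in which $W=0$, and \emph{windy spells}, in which $W>0$. A calm spell starts at time $0$, and all spells are independent. Calm spells have exponential lengths with rate $q_0$. Windy spells are identically distributed, with an arbitrary random profile and finite mean length.

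Let $\Xi$ be the integral of $W$ over a windy spell, and let $D$ be the time within that spell for which $W<1$. We assume $\E\Xi^2<\infty$ and put
\[
\xi=\Xi/\E\Xi,\qquad \sigma=\E\xi^2\ge1,\qquad \omega=1+q_0\E D .
\]
This covers every irreducible finite Markov chain with one windless state, and so the multi-level wind of \cite{SXK}. The \emph{binary wind} of \cite{SXK} has $W\in\{0,1\}$ and exponential windy spells with rate $q_1$. For it $\sigma=2$ and $\omega=1$, whatever $q_0$ and $q_1$ are.

\subsection{Load dynamics and comfort settings}
Load $i\in\{1,\dots,N\}$ has heating rate $h_i>0$ and maximum cooling rate $c_i>0$. It draws non-renewable power $P_i^n\ge0$ and wind power $P_i^w\ge0$. Its temperature starts at $x_i(0)=0$, must remain nonnegative, and obeys
\begin{equation}
\dot x_i=h_i-P_i^n-P_i^w,\qquad P_i^n+P_i^w\le h_i+c_i,\qquad P_i^w\le(h_i+c_iW)\one\{W>0\}. \label{dyn}
\end{equation}
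Thus wind of strength $W$ can cool every load at a fraction $W$ of its maximum rate. Unused wind is not transferred between loads. For binary wind this is no restriction.

The upper comfort limit $\Theta_i(t)$ is a piecewise constant, right-continuous process. As in \cite{SXK}, a load that is too warm must cool at full power:
\begin{equation}
P_i^n+P_i^w=h_i+c_i\quad\text{whenever } x_i(t)>\Theta_i(t). \label{forced}
\end{equation}
We assume that $(\Theta_1,\dots,\Theta_N)$ is independent of the wind, and that for some constants $\theta_i>0$ and $\alpha\in(0,1]$,
\begin{equation}
\Theta_i(t)\ge\theta_i,\qquad \Prb(\Theta_i(t)=\theta_i)\ge\alpha\qquad\text{for all } i,t. \label{comfort}
\end{equation}
We call $\theta_i$ the \emph{strict} setting. The comfort processes need not be Markov, and their dependence on one another is arbitrary. Fixed comfort ranges correspond to $\alpha=1$.

\subsection{Optimization criterion and information}
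For a discomfort weight $\gamma\ge0$, the cost of a policy is
\[
J=\limsup_{L\to\infty}\frac1L\,\E\int_0^L\Big[\Big(\sum_iP_i^n(t)\Big)^2+\gamma N\sum_i\big((x_i(t)-\Theta_i(t))^+\big)^2\Big]dt .
\]
A \emph{centralized} policy knows all parameters and probability laws, observes the wind and all temperatures up to the present, and may randomize. We even allow it to know all future comfort settings. Let $J^*$ be the infimum of $J$ over these policies.

Under a \emph{private} policy, the power of load $i$ is a function of the wind up to the present, its own comfort setting up to the present, and a random seed. The seed is independent of wind and comfort, and may be shared among the loads. The function may not depend on how the comfort processes of different users are coupled.

The \emph{threshold policy} of \cite{SXK} assigns a threshold $Z_i\ge0$ to each load. The load takes all the wind it can use and obeys (\ref{forced}). In a calm it warms up to $\min(Z_i,\Theta_i(t))$, where it draws $h_i$ to hold its temperature.

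\subsection{The ramp policy and the main results}
For each load define the ratio of demand to wind, the storage, and the \emph{slack} by
\[
a_i=\frac{h_i}{q_0c_i\E\Xi},\qquad T_i=\frac{q_0\theta_i}{h_i},\qquad y_i=\frac{q_0(\theta_i-x_i)}{h_i}.
\]
Let $\kappa_i\in[0,1)$ be the largest zero of the strictly convex function
\[
\psi_i(\lambda)=\lambda-1+\E e^{-\lambda\xi/a_i},\qquad\lambda\ge0 .
\]
It is positive exactly when $a_i<1$. Put $k=2\sigma$. Under the \emph{ramp policy}, a load in a windy spell takes all the wind it can use and no other power. In a calm it draws
\begin{equation}
P_i^n=h_i\,\varphi_i(y_i),\qquad \varphi_i(y)=\frac{k}{k+y}\,\one\{\kappa_iy<1\}. \label{ramp}
\end{equation}
For binary wind, $k=4$ and $\kappa_i=(1-h_iq_1/(c_iq_0))^+$. Since $\varphi_i(0)=1$, the temperature never exceeds $\theta_i$, and comfort is never violated. A load needs only its own temperature and parameters, the wind signal and the wind statistics.

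\begin{thm}\label{main}
For every $N$, all load parameters, every $\gamma\ge0$, and all comfort processes that are independent of the wind and satisfy (\ref{comfort}),
\[
J(\mathrm{ramp})\le C\,\frac{\sigma^2\omega}{\alpha^2}\,J^*,
\]
where $C$ is an absolute constant. One may take $C=5\cdot10^8$.
\end{thm}

\begin{thm}\label{lower}
Let $0<\alpha<1$ and $\gamma\ge0$. There are a binary wind, a population of identical loads, and a two-state Markov comfort law satisfying (\ref{comfort}) with the following property. Every private policy has $J\ge2\cdot10^{-5}\alpha^{-2}J^*$ in at least one of two scenarios: all users have the same comfort process, or they have independent ones. This holds even if the policy knows $N$, $\gamma$, all load parameters and all marginal laws.
\end{thm}

Define the \emph{price of privacy} as the smallest ratio $J/J^*$ that private policies can guarantee over all populations satisfying (\ref{comfort}). By Theorems \ref{main} and \ref{lower}, for binary wind it lies between two absolute constant multiples of $\alpha^{-2}$.

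\begin{thm}\label{thresh}
Consider $N$ identical loads with $a_i=1$ and storage $T$, with comfort processes as in Theorem \ref{main}. For every choice of thresholds $\mathbf Z=(Z_1,\dots,Z_N)$,
\[
J(\mathbf Z)\ge\frac{\alpha^2(1+T)}{15\sigma^2}\,J(\mathrm{ramp}).
\]
\end{thm}

\section{Privacy respecting control using the ramp policy}
We compare both the ramp policy and an arbitrary centralized policy with a plain thermostat. The energy that the thermostat draws under the strict setting must be drawn by every policy, either at the same time or earlier. The task is to show that drawing it earlier cannot help much.

\subsection{Stationary processes on the calm clock}
Choose the unit of time so that $q_0=1$, and use a clock that runs only during calms. On this clock the windy spells are the points $s_n$ of a rate one Poisson process, with i.i.d.\ marks that include $(\xi_n,D_n)$. Let
\[
X_i(s)=s-a_i^{-1}\sum_{0<s_n\le s}\xi_n,\qquad \tau_i(s,v)=\inf\{t\ge s:X_i(t)-X_i(s)\ge v\}.
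\]
Then $\E e^{\lambda X_i(s)}=e^{s\psi_i(\lambda)}$, and $X_i$ has no upward jumps. We drop the index $i$ when only one load is involved.

The ramp slack $y\in[0,T]$ is a Markov process with generator
\begin{equation}
\Lg F(y)=-(1-\varphi(y))F'(y)+\E F\big(T\wedge(y+\xi/a)\big)-F(y). \label{gen}
\end{equation}
Let $z$ be the slack of a \emph{thermostat} set at $\theta$ and driven by the same wind. Its generator is (\ref{gen}) with $\varphi(y)$ replaced by $\one\{y=0\}$. A jump of $z$ that lands at $T$ is called a \emph{reset}.

Both dynamics preserve the order of initial conditions. With positive probability, the $\xi_n$ in a unit interval sum to more than $\max_ia_i(T_i+1)$. In that case, for each load, even the trajectory that started the interval at $0$ reaches $T_i$, so all trajectories coalesce. Extend the marked Poisson process to negative times. Coupling from the past \cite{PW} then gives jointly stationary versions of all the $y_i$ and $z_i$, which are functions of the past wind and satisfy $z_i\le y_i$. The actual slacks agree with these versions after a time of finite mean, and the first reset after time $0$ has finite mean. From now on we use the stationary versions. For a stationary process $g$ we write $\|g\|=(\E g(0)^2)^{1/2}$.

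Let $\ell(S)$ be the real time elapsed at calm time $S$. By the law of large numbers, $\ell(S)/S\to1/\nu$ in $L^1$, where $\nu>0$ is the fraction of time that is calm. Since all powers are bounded, long-run averages on the two clocks differ by the factor $\nu$. In particular, with $p_i=\varphi_i(y_i)$,
\begin{equation}
J(\mathrm{ramp})=\nu\,\Big\|\sum_ih_ip_i\Big\|^2 . \label{Jramp}
\end{equation}
We shall bound this norm by a multiple of
\[
Q=\alpha^{-1}\sqrt{\omega J^*/\nu}.
\]
Let $\G_s$ be the usual augmentation of the filtration generated by the windy spells with $s_n\le s$, the entire comfort paths, and any randomization. Every centralized policy is adapted to it, and the wind after a stopping time $s$ is independent of $\G_s$.

\subsection{A lower bound for all centralized policies}
In the next lemma, $f_i$ is a value assigned to the energy of thermostat $i$, and $\Gamma$ is a price common to all loads. Condition (\ref{price}) says that, in expectation, nothing is gained by buying energy ahead of time.

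\begin{lem}\label{dual}
Let $I$ be a set of loads. Let $f_i$, $i\in I$, and $\Gamma$ be bounded, nonnegative, predictable processes that are stationary functionals of the wind, and set $f_i(\infty)=0$. Suppose that
\begin{equation}
\E\big[f_i(\tau_i(s,v))\mid\G_s\big]\le\Gamma(s) \label{price}
\end{equation}
for each $i\in I$, each bounded stopping time $s\ge0$ and each $\G_s$-measurable $v\ge0$. Then
\[
\sum_{i\in I}h_i\,\E[f_i(0);\,z_i(0)=0]\le2\|\Gamma\|\,Q .
\]
\end{lem}

\begin{proof}
Fix a centralized policy with cost $J$, and fix a load in $I$. Let $w\le T$ be its slack under this policy, which may be negative. Let $\mu$ be the measure on the calm clock with density $P^n/h$, together with an atom at each $s_n$ equal to the integral of $\one\{W<1\}P^n/h$ over that windy spell. In a windy spell, (\ref{dyn}) gives $\dot x\ge-cW-P^n\one\{W<1\}$. Hence for $0\le r<t$,
\begin{equation}
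w(t)\le T-(X(t)-X(r))+\mu((r,t]). \label{balance}
\end{equation}
Let $\chi(t)$ indicate that the setting is strict at calm time $t$. The corresponding real time is a function of the wind, so $\E[\chi(t)\mid\text{wind}]\ge\alpha$. Therefore
\begin{equation}
\alpha S\,\E[f(0);z(0)=0]\le\E\int_0^Sf\chi\one\{w\le0\}\,dt+\E\int_0^Sf\one\{z=0,\,w>0\}\,dt. \label{split}
\end{equation}

At almost every time with $\chi=1$ and $w\le0$ we have $P^n\ge h$. For $w<0$ this follows from (\ref{forced}), and on $\{w=0\}$ it holds because $\dot w=0$ almost everywhere there. Also $f\le\Gamma$ almost everywhere, by (\ref{price}) with $v=0$. So the first term in (\ref{split}) is at most $\E\int_{[0,S]}\Gamma\,d\mu$.

For the second term, let $r_1<r_2<\cdots$ be the resets after time $0$. For $v>0$ define the stopping times
\begin{align*}
t_{n,v}&=\inf\{t\in[r_n,r_{n+1}):X(t)-X(r_n)\ge T+v\},\\
s_{n,v}&=\inf\{s\in[r_n,r_{n+1}):\mu((r_n,s])\ge v\},
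\end{align*}
with $\inf\emptyset=\infty$. Between resets, $z$ is the path $T-X(\cdot)+X(r_n)$ reflected at $0$. Hence
\[
\int_{r_n}^t\one\{z=0\}\,ds=\Big(\sup_{[r_n,t]}X-X(r_n)-T\Big)^+ .
\]
Thus $t_{n,v}$ and $s_{n,v}$ are the times at which the thermostat and the policy, respectively, have drawn $v$ units since the reset. By a change of variables, for any Borel $F\ge0$ with $F(\infty)=0$,
\begin{equation}
\int_{r_1}^\infty F\one\{z=0\}\,dt=\sum_n\int_0^\infty F(t_{n,v})\,dv,\qquad
\sum_n\int_0^\infty F(s_{n,v})\,dv\le\int F\,d\mu . \label{change}
\end{equation}
Suppose that $t_{n,v}\le S$ and $w(t_{n,v})>0$. Then (\ref{balance}) gives $\mu((r_n,t_{n,v}])>v$, so $s_{n,v}\le t_{n,v}$. Moreover $t_{n,v}=\tau(s_{n,v},v')$, where $v'=(T+v-X(s_{n,v})+X(r_n))^+$ is known at time $s_{n,v}$. Condition (\ref{price}) now yields
\[
\E\big[f(t_{n,v});\,t_{n,v}\le S,\ w(t_{n,v})>0\big]\le\E\big[\Gamma(s_{n,v});\,s_{n,v}\le S\big].
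\]
By (\ref{change}), the second term in (\ref{split}) is at most $\E\int_{[0,S]}\Gamma\,d\mu+O(1)$. The $O(1)$ accounts for the time before $r_1$.

Multiply by $h_i$ and sum over $I$. The quantity $\sum_{i\in I}h_i\int_{[0,S]}\Gamma\,d\mu_i$ is at most the real-time integral of $\Gamma\one\{W<1\}\sum_iP_i^n$ over $[0,\ell(S)]$, where $\Gamma$ is held at $\Gamma(s_n)$ during the $n$th windy spell. Since $\Gamma$ is predictable,
\[
\E\int_0^{\ell(S)}\Gamma^2\one\{W<1\}\,dt=\E\int_0^S\Gamma^2ds+\E\sum_{0<s_n\le S}\Gamma(s_n)^2D_n=\omega S\|\Gamma\|^2 .
\]
Also $\E\int_0^{\ell(S)}(\sum_iP_i^n)^2dt\le SJ/\nu+o(S)$. Apply the Cauchy--Schwarz inequality, divide by $\alpha S$, let $S\to\infty$, and take the infimum over policies.
\end{proof}

\subsection{Evaluating the loads that often need non-renewable power}
Call a load \emph{frequent} if $\kappa T<1$, and \emph{rare} otherwise. For a frequent load we show that the root mean square power of the ramp is at most a multiple of the mean power $m=\Prb(z=0)$ of the thermostat.

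Put $\delta=(1-1/a)^+$ and $u=u(y)=1/(k+y)$. We shall use the following estimate twice. Let $F$ be nonincreasing on $[0,\infty)$ and constant on $[T,\infty)$. Suppose that $F'$ is Lipschitz, and that its right derivative $F''$ is nonnegative and nonincreasing. Since $\xi/a\ge(1-\delta)\xi$, Taylor's formula gives, for the ramp generator,
\begin{equation}
\Lg F\le-(1-\varphi)F'+(1-\delta)F'+\tfrac\sigma2F''=(\varphi-\delta)F'+\tfrac k4F''. \label{taylor}
\end{equation}

\begin{lem}\label{freq}
For a frequent load,
\[
\|p\|\le\frac43\Big(\frac k{k+T}+\delta\Big),\qquad m\ge\max\Big\{\delta,\frac1{10(1+T)}\Big\}.
\]
Consequently $\|p\|\le28\sigma m$. If $a\ge1$, then also $m\ge1/(2(1+T))$.
\end{lem}

\begin{proof}
In the stationary regime, $\E\Lg F=0$ for every $F\in C^1[0,T]$. For a frequent load, $\varphi=ku$ on $[0,T]$. Taking $F'=-(u-u(T))^+$ in (\ref{taylor}) gives
\[
\Lg F\le-(ku-\delta)(u-u(T))+\tfrac k4u^2\le-\tfrac34ku^2+(ku(T)+\delta)u .
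\]
Take expectations and use $\E u\le\|u\|$. This proves the bound on $\|p\|$.

Now let $\Lg$ be the generator of the thermostat. The choice $F(y)=y$ gives $1-m\le1/a$, so $m\ge\delta$.

If $a\ge1$, take $F(y)=(T+1-y)^2$. Since $F(T\wedge y')\ge((T+1-y')^+)^2$, Jensen's inequality shows that the mean of $F$ after a jump is at least $(T-y)^2$. Hence $\Lg F\ge1-2(T+1)\one\{y=0\}$, and $m\ge1/(2(1+T))$.

If $a<1$, put $Y=e^{\kappa(T-y)}$ and $d=Y-1+\kappa$, and take $F=d^2$. An untruncated jump multiplies $Y$ by a factor of mean $1-\kappa$, and truncation only increases $Y$. By Jensen's inequality for $Y\mapsto((Y-1+\kappa)^+)^2$, the mean of $F$ after a jump is at least $((1-\kappa)(Y-1))^2=(d-\kappa Y)^2$. As $F'=-2\kappa Yd$, we obtain
\[
\Lg F\ge\kappa^2Y^2-2\kappa Yd\,\one\{y=0\}.
\]
Because $\kappa T<1$, we have $1\le Y\le e$ and $d\le(e-1)\kappa(1+T)$. So $m\ge1/(2e(e-1)(1+T))\ge1/(10(1+T))$.

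Finally, $k\ge2$ gives $\|p\|\le\frac43(10k+1)m\le14km=28\sigma m$.
\end{proof}

The triangle inequality and Lemma \ref{dual}, with $f_i=\Gamma=1$, now give
\begin{equation}
\Big\|\sum_{i\text{ frequent}}h_ip_i\Big\|\le28\sigma\sum_{i\text{ frequent}}h_im_i\le56\sigma Q. \label{freqsum}
\end{equation}

\subsection{Evaluating the loads that rarely need non-renewable power}
A rare load draws power only after an unusual shortage of wind. Different loads respond to shortages of different lengths, so the norm of their total can be much smaller than the sum of their norms. We must therefore keep track of when each load draws its power.

We first bound how far ahead a load can usefully be pre-cooled. Write $\tau_v=\tau(0,v)$ and $\beta=\psi(2\kappa)$. The natural time scale of the load is $1/\beta$.

\begin{lem}\label{levy}
If $\kappa>0$, then $\kappa^2\le\beta\le\sigma\kappa^2$ and $\psi(8\kappa)\le28\beta$. Moreover, for all $v\ge0$ and $\lambda\ge\kappa$,
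\begin{equation}
\E[e^{-\psi(\lambda)\tau_v};\tau_v<\infty]=e^{-\lambda v},\qquad \beta^2\,\E[\tau_v^2;\tau_v<\infty]\le\tfrac{25}4. \label{passage}
\end{equation}
\end{lem}

\begin{proof}
Put $\eta=\kappa\xi/a$ and $V=1-e^{-\eta}$. Then $\E V=\kappa$ and $\psi(n\kappa)=\E[nV-1+(1-V)^n]$. Thus $\beta=\E V^2\ge\kappa^2$ and $\psi(8\kappa)\le\binom82\beta$.

As a function of $\xi$, the difference $V/\kappa-\xi$ is concave, vanishes at $0$ and tends to $-\infty$. So it is nonnegative up to some point and nonpositive afterwards. It has mean zero, and $V/\kappa+\xi$ is increasing in $\xi$. The product of the two therefore has nonpositive mean, which says that $\beta\le\sigma\kappa^2$.

The identity in (\ref{passage}) is the usual first passage formula \cite{kyp}. Indeed, the martingale $e^{\lambda X(s)-s\psi(\lambda)}$ is bounded up to time $\tau_v$, and it tends to zero on $\{\tau_v=\infty\}$ because $X\to-\infty$. Differentiating twice with respect to $\psi(\lambda)$ and letting $\lambda\downarrow\kappa$ gives
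\[
\E[\tau_v^2;\tau_v<\infty]=e^{-\kappa v}\Big(\frac{v^2}{\psi'(\kappa)^2}+\frac{v\,\psi''(\kappa)}{\psi'(\kappa)^3}\Big).
\]
We have $1-(1+\eta)e^{-\eta}\ge V^2/2$, by comparing derivatives in $\eta$. We also have $\eta^2e^{-\eta}\le V^2$, since $\eta\le2\sinh(\eta/2)$. Taking expectations gives $\kappa\psi'(\kappa)\ge\beta/2$ and $\kappa^2\psi''(\kappa)\le\beta$. Therefore
\[
\beta^2\E[\tau_v^2;\tau_v<\infty]\le e^{-\kappa v}(4\kappa^2v^2+8\kappa v)\le16e^{-2}+8e^{-1}<\tfrac{25}4.\qedhere
\]
\end{proof}

For a stationary process $g\ge0$, define the maximal functions
\[
M^+g(s)=\sup_{t>0}\frac1t\int_s^{s+t}g,\qquad M^-g(s)=\sup_{t>0}\frac1t\int_{s-t}^sg .
\]
They dominate the forward and the backward exponential averages of $g$, respectively, at every rate. The dominated ergodic theorem \cite{krengel} states that
\begin{equation}
\|M^\pm g(0)\|_{L^r}\le\frac r{r-1}\|g(0)\|_{L^r},\qquad1<r<\infty. \label{maximal}
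\end{equation}

We first treat a smoothed version of the power of the rare loads, namely
\[
b_i=\kappa_ie^{-2(\kappa_iy_i-1)^+},\qquad g=\sum_{i\text{ rare}}h_ib_i .
\]

\begin{lem}\label{envelope}
$\|g\|\le210\,Q$.
\end{lem}

\begin{proof}
For each rare load let $f_i(t)=\int_0^\infty\beta_ie^{-\beta_ir}g(t-r)\,dr$. By stationarity,
\[
\E[f(0);z(0)=0]=\E\Big[g(0)\int_0^\infty\beta e^{-\beta t}\one\{z(t)=0\}\,dt\Big].
\]
Since $z\ge0$, we have $\int_0^t\one\{z=0\}\,ds\ge X(t)-z(0)$. The thermostat has thus drawn $v$ units by the time $\tau_{z(0)+v}$. By (\ref{passage}), the conditional mean of the inner integral given $\G_0$ is at least
\[
\beta\int_0^\infty e^{-2\kappa(z(0)+v)}dv=\frac\beta{2\kappa}e^{-2\kappa z(0)}\ge\frac\kappa2e^{-2\kappa y(0)}\ge\frac{b(0)}{2e^2}\ge\frac{b(0)}{15}.
\]
Summing over the rare loads gives
\begin{equation}
\|g\|^2\le15\sum_{i\text{ rare}}h_i\,\E[f_i(0);z_i(0)=0]. \label{gsq}
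\end{equation}

We now construct the common price. The vector $\vec y$ of ramp slacks is a strong Markov process. Let $H(\vec y)^2$ be the mean of $(M^+g(0))^2$ when this process starts from $\vec y$. The dynamics preserve order and each $b_i$ is nonincreasing in $y_i$, so $H$ is nonincreasing in every coordinate. Define the predictable process
\[
\Gamma(s)=M^-g(s)+\tfrac52H(\vec y(s-)).
\]
If $\tau=\tau_i(s,v)$ is finite, then
\[
f_i(\tau)\le f_i(s)+\beta_i\int_s^\tau g\le M^-g(s)+\beta_i(\tau-s)M^+g(s).
\]
The conditional Cauchy--Schwarz inequality and (\ref{passage}) give
\[
\E[f_i(\tau)\mid\G_s]\le M^-g(s)+\tfrac52H(\vec y(s))\le\Gamma(s),
\]
where the last step holds because slacks jump only upward. The time scale $1/\beta_i$ has cancelled, and so (\ref{price}) holds for all rare loads with the same $\Gamma$.

By (\ref{maximal}), $\|\Gamma\|\le\|M^-g\|+\frac52\|M^+g\|\le7\|g\|$. Lemma \ref{dual} and (\ref{gsq}) give $\|g\|^2\le15\cdot2\cdot7\,\|g\|\,Q$.
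\end{proof}

Close to the comfort limit, the ramp power is much larger than $b_i$. It remains to show that these peaks do not add up across the loads. Write $\hat u_i=p_i/k$ and $U=\sum_{i\text{ rare}}h_i\hat u_i$.

\begin{lem}\label{peaks}
$\|U\|\le50\|g\|$.
\end{lem}

\begin{proof}
Fix a rare load. Put $B=1/\kappa\le T$ and $\rho=\psi(8\kappa)$, so that $\hat u=u\one\{y<B\}$ and $0<\rho\le14k\kappa^2$. Let
\[
RF(y)=\E_y\int_0^\infty\rho e^{-\rho t}F(y(t))\,dt,
\]
where $\E_y$ refers to the ramp slack started at $y$.

Take $F=((u-u(B))^+)^2$. For $y\ge B$ we have $\Lg F=0$. For $y<B$ we have $F'=-2(u-u(B))u^2$ and $F''=2u^4+4(u-u(B))u^3$. Since $\delta=0$ and $u(B)\le\kappa$, (\ref{taylor}) gives
\[
\Lg F\le\tfrac k4\big(-2u^4+4\kappa u^3\big)\le\tfrac k4\big(-u^4+27\kappa^4\big)\qquad(y<B).
\]
Dynkin's formula gives $-R\Lg F=\rho(F-RF)\le\rho F\le\rho\hat u^2$. Hence
\begin{equation}
R(\hat u^4)\le56\kappa^2\hat u^2+27\kappa^4R\one_{[0,B)}. \label{resolvent}
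\end{equation}

The process $y+X$ is nondecreasing, except at jumps that land at $T$. Considering the last such jump before $t$, if there is one, shows that
\[
y(t)\ge y(0)-\big(X(t)-\inf_{[0,t]}X\big).
\]
By time reversal, $X(t)-\inf_{[0,t]}X$ has the law of $\sup_{[0,t]}X$ \cite{kyp}. So (\ref{passage}), with $\lambda=8\kappa$, gives $R\one_{[0,B)}(y)\le e^{-8(\kappa y-1)^+}$. As $b=\kappa$ wherever $\hat u>0$, (\ref{resolvent}) becomes $R(\hat u^4)\le56b^2\hat u^2+27b^4$. Consequently
\begin{equation}
(R(\hat u^4))^{1/4}\le2.74\sqrt{\hat ub}+2.28\,b. \label{root}
\end{equation}

By stationarity and the conditional H\"older inequality,
\[
\E[\hat u(0)U(0)]=\E\int_0^\infty\rho e^{-\rho t}\hat u(t)U(t)\,dt\le\E\big[(R(\hat u^4))^{1/4}(y(0))\;G\big],
\]
where $G=\big(\E[M^+(U^{4/3})(0)\mid\G_0]\big)^{3/4}$ is the same for every load. By (\ref{maximal}) with $r=3/2$, we have $\|G\|_{L^2}\le3^{3/4}\|U\|\le2.28\|U\|$.

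Insert (\ref{root}), multiply by $h_i$ and sum over the rare loads. Since $\sum_ih_i\sqrt{\hat u_ib_i}\le\sqrt{Ug}$ and $\|\sqrt{Ug}\|\le\sqrt{\|U\|\,\|g\|}$, we obtain
\[
\|U\|\le6.25\sqrt{\|U\|\,\|g\|}+5.2\|g\|\le\tfrac12\|U\|+25\|g\|.
\]
As $U$ is bounded, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{freqsum}) and Lemmas \ref{envelope} and \ref{peaks},
\[
\Big\|\sum_ih_ip_i\Big\|\le56\sigma Q+2\sigma\cdot50\cdot210\,Q=21056\,\sigma Q .
\]
Substitute this into (\ref{Jramp}). Since $\nu Q^2=\omega J^*/\alpha^2$ and $21056^2<5\cdot10^8$, the theorem follows.
\end{proof}

\section{Limits of privacy respecting architectures}

\subsection{Lower bound for all private policies}
The ramp policy never uses the temperatures above the strict setting. If the users act independently, this wastes useful storage. If they act together, using that storage causes the surge identified in \cite{SXK}. A private load cannot tell which case it is in.

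\begin{proof}[Proof of Theorem \ref{lower}]
We work in real time. Take binary wind with $q_0=q_1=1$, and loads with $h=1$ and $c\ge5$. The comfort limit is a stationary Markov chain with strict value $1/2$ and loose value $1/\alpha$. It turns strict at rate $\alpha$ and loose at rate $1-\alpha$. We shall choose first $c$ and then $N$ large, depending only on $\alpha$ and $\gamma$. The subscripts ``com'' and ``ind'' denote the scenarios with common and independent comfort processes.

\emph{Centralized costs.} Holding every load at temperature $0$ shows that $J^*_{\rm com}\le N^2$.

In the independent scenario, use the threshold policy with every $Z_i=1/\alpha$. Then $x_i\le\bar x$, where $\bar x$ starts at $0$, rises at rate $1$ in a calm, and falls at rate $c$ in the wind until it reaches $0$. Let $\mathcal A$ be the generator of $(\bar x,W)$, and let $F=e^{\bar x/2}(1+2\cdot\one\{W=0\})$. A direct computation gives $\mathcal AF\le(13-F)/6$. So $\E F\le13$ at all times, and
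\[
\Prb(\bar x(t)\ge v)^{1/2}\le4e^{-v/4}.
\]
A comfort violation at time $t$ requires a switch to the strict setting at some time $t-r$ with $\bar x(t-r)>cr$. Given the wind, its probability is at most
\[
\zeta(t)=\alpha\int_0^t\one\{\bar x(t-r)>cr\}\,dr .
\]
By Minkowski's inequality, $\|\zeta(t)\|_{L^2}\le16\alpha/c$. A load draws non-renewable power only when it is held at one of the two limits or violates comfort. Therefore
\[
\E[P_i^n(t)\mid\text{wind}]\le\alpha+\one\{\bar x(t)\ge1/\alpha\}+(1+c)\zeta(t).
\]
The $L^2$ norm of the right side is at most $\alpha+4e^{-1/(4\alpha)}+19.2\alpha\le27\alpha$. Given the wind, the loads are independent. Hence, for large $c$ and then large $N$,
\begin{equation}
J^*_{\rm ind}\le729\alpha^2N^2+N(1+c)^2+\frac{16\gamma N^2}{\alpha c}\le750\,\alpha^2N^2. \label{ind}
\end{equation}
Neither of these two policies uses future comfort settings.

\emph{Private costs.} Fix a private policy. We may assume that $J_{\rm com}\le\alpha^{-2}N^2$, since otherwise the common scenario proves the theorem. Write $\langle\cdot\rangle$ for the expected time average over $[0,L]$, and $o(1)$ for terms that vanish as $L\to\infty$. Put $e_i=(x_i-1/2)^+\le1/\alpha$. Let $A_i$ indicate that $e_i>0$, the setting is strict, and the wind is calm. When $A_i=1$, the load draws $1+c$.

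Under the strict setting, a positive $e_i$ decreases at rate $c$. In the common scenario, therefore, all the $A_i$ vanish unless the setting turned strict within the last $1/(\alpha c)$ units of time. This event has probability at most $1/c$. By the Cauchy--Schwarz inequality, $\langle(\sum_iP_i^n)^2\rangle\ge c^3\langle\sum_iA_i\rangle^2$. It follows that
\begin{equation}
\frac1N\sum_i\langle A_i\rangle\le\alpha^{-1}c^{-3/2}+o(1). \label{few}
\end{equation}
Dynkin's formula for the bounded process $e_i\one\{\text{strict, calm}\}$ gives
\[
\alpha\langle e_i;\text{loose, calm}\rangle\le c\langle A_i\rangle+2\langle e_i;\text{strict, calm}\rangle+o(1).
\]
Since $\langle e_i;\text{strict, calm}\rangle\le\langle A_i\rangle/\alpha$, we get $\langle e_i;\text{calm}\rangle\le(c+3)\alpha^{-2}\langle A_i\rangle+o(1)$. The same formula for $x_i\one\{\text{calm}\}$ gives
\[
\langle P_i^n\rangle\ge\tfrac12-\langle x_i;\text{calm}\rangle-o(1)\ge\tfrac14-\langle e_i;\text{calm}\rangle-o(1).
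\]
Take $c$ so large that $(c+3)\alpha^{-3}c^{-3/2}\le1/8$. Then (\ref{few}) implies $\langle\sum_iP_i^n\rangle\ge N/8-o(1)$.

Because the policy is private, the power of each single load has the same law in both scenarios. The last bound therefore also holds in the independent scenario, and Jensen's inequality gives $J_{\rm ind}\ge N^2/64$. By (\ref{ind}), $J_{\rm ind}\ge J^*_{\rm ind}/(48000\alpha^2)$.
\end{proof}

\subsection{Lower bound for threshold policies}
Staggered thresholds make the loads start drawing power at different times. After a long enough shortage of wind, however, all of them have started.

\begin{proof}[Proof of Theorem \ref{thresh}]
We return to the calm clock with $q_0=1$. Under the threshold policy, put $w_i=(\min(Z_i,\theta)-x_i)^+/h\le T$. In a calm, $w_i$ decreases at rate one until it reaches zero, and then stays there. A windy spell increases it by at most $\xi/a$, because forced cooling does not act below $\theta$. Hence $w_i\le z$ for all $i$ from the first reset of $z$ onward.

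Whenever $z=0$, therefore, every load whose setting is strict draws at least $h$. Given the wind, the expected number of such loads is at least $\alpha N$. The loads are frequent and have $\delta=0$. Jensen's inequality, Lemma \ref{freq} and (\ref{Jramp}) give
\[
J(\mathbf Z)\ge\frac{\nu\,\alpha^2N^2h^2}{2(1+T)},\qquad J(\mathrm{ramp})\le\nu N^2h^2\Big(\frac{8\sigma}{3(1+T)}\Big)^2 .
\]
The ratio is at least $9\alpha^2(1+T)/(128\sigma^2)$, and $9/128>1/15$.
\end{proof}

\section{Conclusion}
We have compared demand response without any communication from the loads against the centralized optimum, for arbitrary heterogeneous populations in the constant-rate model. For binary wind, and comfort changes that are independent of the wind and of unknown mutual correlation, the worst-case ratio has order $\alpha^{-2}$. It does not grow with the size or the diversity of the population. The ramp policy attains this order, and threshold policies do not.

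Several questions remain. The best constant in Theorem \ref{main} is unknown, and we expect it to be far smaller than ours. We do not know whether the dependence on $\alpha$ disappears when the loads are told that their comfort changes are simultaneous. Our proof also uses constant heating rates and exponential calm spells, so heat exchange that depends on the temperature, and more general calms, will need further ideas.

\end{document}
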